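# Why do CNNs Reduce Redundancy? Fitting Label Noise is Infomax

Claude

*Autonomous unpublished manuscript*

## Abstract

The first layer of a trained Convolutional Neural Network (CNN) has been found to approximately whiten its input, with true labels and with random labels. The explanation given by Chowers and Weiss concerns linear networks and second order statistics. We prove that in a class of *nonlinear* CNNs, whitening is one consequence of a more general law. The networks consist of a patch encoder of any depth, a wide random ReLU layer, average pooling and a trained readout. For large training sets, their ordinary training loss is an explicit function of the Rényi entropy of the encoder's output, so that *minimizing the loss is Infomax*. Versions of this law hold for random labels, for informative labels, for exact memorization and along gradient flow. It follows that gradient flow drives a sigmoid layer to whitening for elliptical patches, that a layer with trainable activations recovers the *independent components* of its input from random labels, and that deep encoders learn a factorial code.

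## 1 Introduction

Barlow proposed that early sensory processing should recode its input into statistically independent parts [4]. At the level of correlations, this principle leads to whitening [1]. In its full form it leads to Infomax, which maximizes the entropy of a bounded representation [15, 17], and to independent component analysis (ICA) [6, 11]. These methods are all built around an objective that rewards independence.

A classifier has no such objective. Nevertheless, Chowers and Weiss [10] found that the first layer of standard CNNs partially whitens its input, and that it does so even when the labels are random. They traced the effect to the fitting of spurious correlations in a linear CNN with average pooling. They closed by asking whether it extends to deeper layers and to nonlinear notions of disentanglement.

There are reasons to expect a negative answer. Training a linear CNN with the squared loss involves only the first two moments of the data, and these cannot distinguish independent components from a rotation of them. Random labels also contain no information about which components are the right ones.

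In this paper we give a positive answer for a class of nonlinear CNNs. We show that **the amount of label noise that the network can fit measures the entropy of its representation**. A network that lowers its training loss therefore performs Infomax, **whatever the depth and architecture of its encoder**. For invertible encoders we extend this law to informative labels, to exact memorization and to gradient flow on all trained weights. Finally, we derive three forms of redundancy reduction from it: **whitening, recovery of independent components, and factorial codes in deep layers**.

## 2 Quantifying Redundancy using Entropy

Let patches $p\in\mathbb R^d$ have law $P$ and covariance $\Sigma$, with PCA vectors $z_i$ and variances $\lambda_i^2$. The *energy profile* [10] of filters $w_1,\dots,w_d$ is given by $e_i^2=\frac1d\sum_k(w_k^Tz_i)^2$, and whitening filters have $e_i\propto1/\lambda_i$. The profile does not change under orthogonal mixing of the filters, so we need a finer measure to detect independence.

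**Definition 2.1.** An *encoder* is a measurable map $\phi:\mathbb R^d\to Q=[0,1]^m$. Its *code distribution* $\mu_\phi$ is the law of $\phi(p)$.

**Definition 2.2.** Let $\mu$ be a distribution on $Q$ whose absolutely continuous part has density $\rho$. Its *redundancy* of order $q>0$, $q\ne1$, is
$$R_q(\mu)=\frac1{q-1}\log\int_Q\rho^q .$$
For $q>1$ we use this only when $\mu$ is absolutely continuous.

Redundancy is minus the Rényi entropy. By Jensen's inequality $R_q\ge0$, with equality exactly when the $m$ channels are independent and uniformly distributed. We call such a code *factorial*. The classical Infomax objective corresponds to the limit $q\to1$. The two orders that will appear are
$$\alpha=\frac m{m+3}\qquad\text{and}\qquad\frac1\alpha .$$
With 27 channels, $\alpha=0.9$. We write $I(\mu)=\int\rho^\alpha=e^{-(1-\alpha)R_\alpha(\mu)}$.

## 3 Theory in Nonlinear CNNs

An image $x$ consists of patches $p_1,\dots,p_J$. The network applies a trainable encoder $\phi$ to every patch. This is followed by a wide $1\times1$ convolution with fixed random weights and ReLU activations, global average pooling, and a trainable readout $a$:
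$$f(x)=\langle a,\Phi(x)\rangle,\qquad\Phi(x)=\frac1J\sum_{j=1}^Jh(\phi(p_j)),\qquad h(u)(v,b)=(v^Tu-b)_+ .$$
The weights $v$ are uniform on the unit sphere and the biases $b$ are uniform on $[-B,B]$, with $B\ge3\sqrt m$. We take this layer to be infinitely wide, so $a$ and $h(u)$ belong to the space $\mathcal H$ of square integrable functions of $(v,b)$.

Given $n$ i.i.d. examples, the training loss is
$$L(\phi,a)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i))+\gamma\|a\|^2,\qquad\gamma=n^{-\beta}.$$
Here $\ell$ is the MSE loss $(y-f)^2$ or the cross-entropy loss, scaled as $2\log(1+e^{-2yf})$. All limits are taken as $n\to\infty$ with $d,m,J$ fixed. We write $o_P(1)$ for a term that tends to zero in probability.

We make the following assumption throughout.

**Assumption 3.1.** Every patch has law $P$, with finite variance. For $j\neq j'$, the pair $(p_j,p_{j'})$ has a square integrable density with respect to $P\otimes P$.

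This allows dependence between patches but excludes shared pixels.

**Definition 3.2.** An *encoder class* is an increasing sequence $\mathcal F_n$ of sets of encoders such that $\mathcal F_n$ has an $n^{-2}$-net of cardinality $\exp(n^{o(1)})$ for the distance $\sup_p|\phi(p)-\phi'(p)|/(1+|p|)$.

Networks of any depth with a Lipschitz activation, outputs in $Q$, and $n^{o(1)}$ weights bounded by $n$ satisfy this covering condition. They need not be invertible.

**Theorem 3.3.** *Suppose that $y=\pm1$ and $\mathbb E[y\mid p_j]=0$ for each $j$. Let $0<\beta<1$ for the MSE loss, or $0<\beta\le1/2$ for cross-entropy. There is a constant $\kappa>0$, depending only on $m$ and $B$, such that the following hold.*

*(a) For every encoder $\phi$,*
$$\min_aL(\phi,a)=\ell(1,0)-\frac{\kappa}{n(J\gamma)^\alpha}\Big(e^{-(1-\alpha)R_\alpha(\mu_\phi)}+o_P(1)\Big).\tag{1}$$

*(b) Let $\mathcal F_n$ be an encoder class and let $R^*$ be the infimum of $R_\alpha(\mu_\phi)$ over $\bigcup_n\mathcal F_n$. Suppose that $(\hat\phi,\hat a)$ minimizes $L$ over $\mathcal F_n\times\mathcal H$ up to $o(\gamma^{-\alpha}/n)$. Then $\mu_{\hat\phi}$ converges weakly, in probability, to the set $\{\mu:R_\alpha(\mu)\le R^*\}$. In particular, if $R^*=0$, the trained code converges to the factorial code.*

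*Proof Sketch.* A bump of width $r$ in code space requires a readout with squared norm of order $r^{-3}$. Fitting the noise in such a cell is worthwhile when its probability $\rho r^m$ exceeds $\gamma r^{-3}$. The network therefore resolves about $\int(\rho/\gamma)^\alpha$ cells, and each lowers the loss by about $1/n$. We make this count exact through the effective dimension of the features. We then prove an upper bound that holds for all encoders simultaneously, which is needed because $\hat\phi$ depends on the labels. The full proof is in Appendices A.1 and A.2. ∎

The condition on the labels is the nonlinear counterpart of the one in [10]. It holds for random labels. It also holds for true labels that are determined by the image but cannot be predicted from any single patch. Formula (1) is the same in both cases, including its constant.

## 4 Does the Law Depend on the Labels or on the Training?

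Theorem 3.3 concerns minimizers of a regularized loss on labels that the network cannot generalize from. We now remove each of these restrictions for smooth invertible encoders.

**Definition 4.1.** In the *invertible setting*, $m=d$ and $P$ has a bounded, compactly supported density $P(p)$. The encoder $\phi_\theta(p)$ is smooth in $(\theta,p)$, where $\theta$ ranges over an open subset of a Euclidean space. Each $\phi_\theta$ is a diffeomorphism from $\mathbb R^d$ onto an open subset of $Q$.

A stack of sigmoid layers with invertible weight matrices is an example. By a change of variables,
$$I(\theta):=I(\mu_{\phi_\theta})=\int P(p)^\alpha\,|\det\nabla_p\phi_\theta(p)|^{1-\alpha}\,dp.\tag{2}$$
This is the Rényi form of the Bell–Sejnowski objective [6].

We first allow the labels to be informative.

**Theorem 4.2.** *Consider the invertible setting with the MSE loss and $\frac1{1+\alpha}<\beta<1$. Let $y$ be bounded, and suppose that its least squares predictor of the form $\frac1J\sum_jg(p_j)$ is given by a smooth function $g$. Let $\varepsilon$ be the residual and let $V(p)=\frac1J\sum_j\mathbb E[\varepsilon^2\mid p_j=p]$. Then, uniformly on compact sets of $\theta$,*
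$$\min_aL(\theta,a)=\frac1n\sum_i\varepsilon_i^2-\frac{\kappa}{n(J\gamma)^\alpha}\Big(\int V P^\alpha|\det\nabla_p\phi_\theta|^{1-\alpha}\,dp+o_P(1)\Big).$$

*Proof Sketch.* Every invertible encoder can represent the signal with a readout of bounded norm. In this range of $\beta$, the cost of that readout is negligible compared with the gain from fitting the residual. See Appendix A.3. ∎

Thus, unless $V$ vanishes, training minimizes redundancy for the reweighted patch density proportional to $V^{1/\alpha}P$. When $V$ is a positive constant, **true and random labels select the same encoders**, however strong the signal is.

Next we consider networks that fit random labels exactly.

**Theorem 4.3.** *Consider the invertible setting with $J=1$, $d\ge4$ and independent uniform labels in $\{\pm1\}$. Let $\Omega(\theta)$ be the least value of $\|a\|^2$ subject to $f(x_i)=y_i$ for all $i$. There is a constant $\kappa'\in(0,\infty)$, depending only on $d$ and $B$, such that uniformly on compact sets of $\theta$,*
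$$\Omega(\theta)=(\kappa'+o_P(1))\,n^{1+3/d}\exp\Big(\frac3d\,R_{1/\alpha}(\mu_{\phi_\theta})\Big).$$

*Proof Sketch.* The cost concentrates around the trace of the inverse Gram matrix. We find the limiting spectrum of that matrix by cutting code space into cubes, and we control its smallest eigenvalues by nearest neighbor distances. See Appendix A.3. ∎

The encoder that memorizes most cheaply is therefore the least redundant one. Our third extension describes the training trajectory.

**Theorem 4.4.** *Consider the invertible setting with the MSE loss, labels as in Theorem 3.3, and $0<\beta\le1/4$. Let $(\theta(t),a(t))$ be any solution of*
$$\dot\theta=-\nabla_\theta L,\qquad\dot a=-\nabla_aL,\qquad\theta(0)=\theta_0,\quad a(0)=0.$$
*Let $\vartheta$ solve the Infomax flow $\vartheta'=\nabla I(\vartheta)$, $\vartheta(0)=\theta_0$, on $[0,T]$. With $t_n=n(J\gamma)^\alpha/\kappa$,*
$$\sup_{\tau\le T}|\theta(\tau t_n)-\vartheta(\tau)|\to0\quad\text{in probability.}$$

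*Proof Sketch.* We bound the derivatives of the Gram matrix by the matrix itself, uniformly over training sets. This allows us to differentiate (1). The readout relaxes much faster than the encoder moves, although the two have the same learning rate. See Appendix A.3. ∎

## 5 From Whitening to Independent Components

We can now ask what the layers learn. For a sigmoid layer we recover the whitening profile of [10].

**Theorem 5.1.** *Let $\phi_W(p)=\sigma(Wp)$, where $\sigma$ is the logistic function. Suppose that $P$ has covariance $\Sigma$ and density $F(p^T\Sigma^{-1}p)$, where $F$ is bounded, nonincreasing and compactly supported. From every invertible initialization, the Infomax flow of Theorem 4.4 exists for all time, and*
$$W\Sigma W^T\to r^2\,\mathrm{Id}$$
*for some $r>0$. In particular, $e_i\to r/(\sqrt d\,\lambda_i)$.*

*Proof Sketch.* The flow stays in a compact set. Reflecting one response shows that the responses are uncorrelated at every critical point, and exchanging two responses shows that their variances agree. See Appendix A.4. ∎

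When the input has independent sources, training also selects a rotation, which second order statistics cannot do. Consider a layer with trainable monotone activations:
$$\phi(p)_k=g_k(w_k^Tp),\qquad g_k(t)=\operatorname{clip}_{[0,1]}\sum_{l\le\log n}c_{kl}(t-b_{kl})_+,\qquad k=1,\dots,d.$$
We require $|w_k|=1$, $|c_{kl}|,|b_{kl}|\le n$, and that each $g_k$ be nondecreasing.

**Theorem 5.2.** *Suppose that $p=Ms$ with $M$ invertible, where the coordinates of $s$ are independent, have densities, and include at most one Gaussian. Train the above layer as in Theorem 3.3(b), and let $\hat W$ be the matrix whose rows are its filters. Then $\hat WM$ converges in probability to the set of invertible scaled permutation matrices.*

*Proof Sketch.* The true unmixing filters, followed by approximations of the source distribution functions, show that $R^*=0$. Hence the trained channels become independent. Monotone activations cannot create independence, so the filter responses become independent too, and this identifies the sources. See Appendix A.4. ∎

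In other words, **fitting random labels solves blind source separation**, with no knowledge of the source distributions. With a deep encoder, no source model is needed to obtain independence.

**Theorem 5.3.** *Let $P$ have any density and let $m\le d$. Let $\mathcal F_n$ consist of ReLU networks with a fixed number of hidden layers, at least two, of width $\lceil\log n\rceil$, with weights bounded by $n$ and outputs clipped to $Q$. Train as in Theorem 3.3(b). Then the joint law of the $m$ output channels converges weakly, in probability, to that of independent uniform variables.*

*Proof Sketch.* We construct networks whose code distribution is close to uniform in total variation, so that $R^*=0$. See Appendix A.4. ∎

## 6 Related Works

The closest work is that of Chowers and Weiss [10]. We take from it the question, the pooled architecture, and the idea that spurious correlations shape the representation. Earlier, Maennel et al. [16] proved that for Gaussian inputs and random labels, the covariance of the first layer aligns with that of the data. Both analyses concern second order statistics.

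The connection between output entropy and independence is due to Nadal and Parga [17] and Bell and Sejnowski [6], following Linsker [15]. They adopt entropy as the objective, whereas we derive it from a supervised loss.

Several self-supervised methods are related. Bojanowski and Joulin [9] learn features by matching them to uniformly spread targets, with an optimized assignment. Contrastive losses favor uniform codes [22] and can recover latent variables [24], using positive pairs that carry information about those variables. We know of no earlier proof that an ordinary loss on independent random labels recovers independent components.

The eigenvalue law behind Lemma A.3 is classical for a fixed density [23, 7], and Pauwels et al. [18] proved a pointwise version for leverage scores. We include a proof because we need an upper bound along arbitrary, possibly singular, sequences of codes. The kernel of our wide layer was computed by Bach [2], and concentration around the effective dimension is standard in kernel regression [8].

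Our subdivision arguments follow the method of Beardwood, Halton and Hammersley [5], which also underlies graph estimators of Rényi entropy [12]. Nearest neighbor bounds on interpolation norms appear in Rakhlin and Zhai [19]. Kernel spectra have been used deliberately as ICA objectives by Bach and Jordan [3].

## 7 Discussion

In the networks studied here, redundancy reduction follows from fitting noise. A code that spreads the patches evenly gives the readout the most freedom for a given norm, and the most even code has independent channels. This mechanism gives the same answer for true and random labels, and it applies to deep layers and to dependencies of all orders.

The results have limits. They are asymptotic in fixed dimension, and we have not tested them at practical sample sizes. The wide layer is frozen, patches do not overlap, and the final code cannot be overcomplete, although earlier layers can be. Theorems 5.2 and 5.3 concern minimizers of the loss, and we prove global convergence of the flow only in Theorem 5.1. Finally, a deep factorial code need not recover the true nonlinear sources, which are not identifiable in general [14]. The main open question is whether a similar law holds when the wide layer also learns features.

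## A Proofs of Theorems on CNNs

Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the sample. Let $Q^+=[-1,2]^m$. By [2, Proposition 3], on the ball of radius $B$, and hence on $Q^+$,
$$k(u,u'):=\langle h(u),h(u')\rangle=\frac{B^2}6+\frac{u^Tu'}{2m}+c_0|u-u'|^3,\qquad c_0>0.\tag{3}$$
Define the *gain* of an encoder by $G(\phi)=n\big(L(\phi,0)-\min_aL(\phi,a)\big)$.

### A.1 The effective dimension

Let $\psi(t)=t_+/(1+t_+)$. On positive trace class operators, $T\mapsto\operatorname{tr}\psi(T)$ is monotone and concave. It is subadditive because $(1+T+T')^{-1}$ is dominated by both $(1+T)^{-1}$ and $(1+T')^{-1}$. For self-adjoint trace class operators, eigenvalue interlacing and Lidskii's inequality [13, Chapter III] give
$$|\operatorname{tr}\psi(T+E_1+E_2)-\operatorname{tr}\psi(T)|\le\operatorname{rank}E_1+\|E_2\|_1.\tag{4}$$

For a finite measure $\mu$ on $Q^+$, with total mass $|\mu|$, put
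$$T_\mu=\int h(u)\otimes h(u)\,d\mu(u),\qquad\mathcal N(\mu)=\operatorname{tr}\psi(T_\mu).$$
Then $\mathcal N$ is monotone, concave and subadditive in $\mu$. The operator $T_\mu$ has the same nonzero eigenvalues as the integral operator with kernel $k$ on $L^2(\mu)$.

**Lemma A.1.** *For measures on $Q^+$ the following hold.*

*(a) If $\mu'$ is the image of $\mu$ under $u\mapsto ru+z$ with $r>0$, then $|\mathcal N(\mu')-\mathcal N(r^3\mu)|\le m+1$.*

*(b) $\mathcal N(\mu)\le C(1+|\mu|^\alpha)$.*

*(c) Fix finitely many disjoint compact sets and $\delta>0$. If $\mu_i$ is supported on the $i$th set and $\mu=\sum_i\mu_i$, then $|\mathcal N(\mu)-\sum_i\mathcal N(\mu_i)|\le C_\delta(1+|\mu|)^\delta$.*

*Proof.* (a) By (3), the kernels $k(ru+z,ru'+z)$ and $r^3k(u,u')$ differ by a function that is affine in each variable. The difference has rank at most $m+1$, so (4) applies.

(b) Cut $Q^+$ into $j^m$ equal cubes and rescale each to $Q^+$. Subadditivity, part (a), and the bound $\mathcal N(\mu)\le\operatorname{tr}T_\mu\le C|\mu|$ give
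$$\mathcal N(\mu)\le(m+1)j^m+Cj^{-3}|\mu|.$$
Take $j=\lceil|\mu|^{1/(m+3)}\rceil$.

(c) Choose smooth cutoffs $\chi_i$ with disjoint compact supports, equal to one on the respective sets. On $L^2(\mu)$, the off-diagonal blocks have the smooth kernel $\sum_{i\ne j}\chi_i(u)\chi_j(u')k(u,u')$. Truncate its Fourier series on a large torus at frequency $D$. The truncation has rank at most $CD^m$, and the remainder has trace norm at most $C_lD^{-l}|\mu|$ for every $l$. Apply (4) with $D=(1+|\mu|)^{\delta/m}$ and $l$ large. ∎

For a finite signed or complex measure $\nu$ on $Q$, write
$$\|\nu\|_-^2=\int|\hat\nu(\omega)|^2(1+|\omega|)^{-m-3}\,d\omega.$$

**Lemma A.2.** *For signed measures on $Q$, $\iint k\,d\nu\,d\nu\ge c\|\nu\|_-^2$. For distinct points $u_i\in Q$, let $\delta_i=\min(1,\min_{j\ne i}|u_i-u_j|)$. Then $[k(u_i,u_j)]\succeq c\operatorname{diag}(\delta_i^3)$.*

*Proof.* Put $F_v(b)=\int(v^Tu-b)_+\,d\nu(u)$. Then $F_v''$ is the projection of $\nu$ along $v$, whose Fourier transform is $\tau\mapsto\hat\nu(\tau v)$. Take a cutoff $\chi$ supported in $(-B,B)$ and equal to one near $[-\sqrt m,\sqrt m]$. We have
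$$F_v''=\chi F_v''=(\chi F_v)''-2(\chi'F_v)'+\chi''F_v.$$
By Plancherel's theorem,
$$\int|\hat\nu(\tau v)|^2(1+|\tau|)^{-4}\,d\tau\le C\int_{-B}^BF_v(b)^2\,db.$$
Average over $v$ and use $|\omega|^{1-m}\ge(1+|\omega|)^{1-m}$ to obtain the first claim.

For the second, take a smooth even function $\chi$ supported in the open unit ball, with $\chi(0)=1$ and $\hat\chi\ge0$. The Fourier transform of $k_0(z)=\int_0^1r^2\chi(z/r)\,dr$ is at most $C(1+|\omega|)^{-m-3}$. Hence $[k(u_i,u_j)]\succeq c[k_0(u_i-u_j)]$. The matrix $[\chi((u_i-u_j)/r)]$ is positive semidefinite, and its $i$th row is a coordinate vector when $r\le\delta_i$. It therefore dominates $\operatorname{diag}(\mathbf 1_{r\le\delta_i})$. Integrate over $r$. ∎

**Lemma A.3.** *There is $\kappa\in(0,\infty)$ such that $t^{-\alpha}\mathcal N(t\mu)\to\kappa I(\mu)$ as $t\to\infty$, for every finite measure $\mu$ on $Q$. Moreover, if $\mu_l\to\mu$ weakly on $Q$ and $t_l\to\infty$, then*
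$$\limsup_l\,t_l^{-\alpha}\mathcal N(t_l\mu_l)\le\kappa I(\mu).$$

*Proof.* Let $U$ be Lebesgue measure on $Q$ and $g(t)=\mathcal N(tU)$. Cutting $Q$ into $j^m$ cubes gives
$$g(t)\le j^m\big(g(tj^{-m-3})+m+1\big).$$
Fix $s>0$ and take $j=\lceil(t/s)^{1/(m+3)}\rceil$. Then $\limsup_t g(t)/t^\alpha\le(g(s)+m+1)/s^\alpha$. Taking the lower limit as $s\to\infty$ shows that $g(t)/t^\alpha$ has a finite limit $\kappa$.

To see that $\kappa>0$, put mass $j^3$ on each of the $j^m$ points of a grid with spacing $1/j$. By Lemma A.2 this measure has $\mathcal N\ge cj^m$. Its average over shifts in $[0,1/j)^m$ is $j^{m+3}U$, so concavity gives $g(j^{m+3})\ge cj^m$.

By Lemma A.1(a) and (c), the claimed limit holds for densities that are constant on finitely many disjoint closed cubes in $Q^+$ and zero elsewhere. Monotonicity, subadditivity and Lemma A.1(b) give, for any two densities,
$$|\mathcal N(t\rho)-\mathcal N(t\rho')|\le C\big(1+t^\alpha\|\rho-\rho'\|_1^\alpha\big).\tag{5}$$
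Since $I$ is continuous on $L^1(Q^+)$, the limit extends to all densities on $Q^+$. Monotonicity then gives the required lower bound for measures with a singular part.

For the upper bound, let $\chi_\delta$ be a standard mollifier of radius $\delta<1$. Translation invariance up to $m+1$ and concavity give
$$\mathcal N(t\mu_l)\le\mathcal N(t\,\mu_l*\chi_\delta)+m+1.$$
For fixed $\delta$, $\mu_l*\chi_\delta\to\mu*\chi_\delta$ in $L^1$. By (5), the upper limit in the lemma is at most $\kappa\int(\mu*\chi_\delta)^\alpha$. As $\delta\to0$, the integrand converges almost everywhere to $\rho^\alpha$. It is bounded in $L^{1/\alpha}$ and hence uniformly integrable, so the integral tends to $I(\mu)$. ∎

### A.2 Proof of Theorem 3.3

For a bounded function $w(x)\ge0$, define
$$A_w=\mathbb E[w\,\Phi\otimes\Phi],\qquad V_w(p)=\frac1J\sum_j\mathbb E[w\mid p_j=p].$$
Write $A=A_1$, and let $\mu_\phi^w$ be the image of the measure $V_wP$ under $\phi$.

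**Lemma A.4.** *If $w$ is bounded away from zero, then as $\gamma\to0$, uniformly over all encoders,*
$$\operatorname{tr}\psi(A_w/\gamma)=\mathcal N\big(\mu_\phi^w/(J\gamma)\big)+o(\gamma^{-\alpha}).$$

*Proof.* Define $X:\mathcal H\to L^2(P)$ by $(Xa)(p)=\langle a,h(\phi(p))\rangle$. Separating equal and unequal patch indices gives
$$A_w=\frac1JX^*(V_w+D)X,\qquad X^*V_wX=T_{\mu_\phi^w}.$$
The self-adjoint operator $D$ does not depend on $\phi$, and it is Hilbert–Schmidt by Assumption 3.1. For any $\delta\in(0,1)$, write $D=D_1+D_2$, where $D_1$ has finite rank and $-\delta V_w\preceq D_2\preceq\delta V_w$. By (4), monotonicity and concavity, the two sides of the claim differ by at most
$$\operatorname{rank}D_1+\delta\,\mathcal N\big(\mu_\phi^w/(J\gamma)\big).$$
Apply Lemma A.1(b) and then let $\delta\to0$. ∎

**Lemma A.5.** *Let $0<\beta<1$. Let $\varepsilon$ be a bounded label with $\mathbb E[\varepsilon\Phi]=0$, put $w=\mathbb E[\varepsilon^2\mid x]$, and let $G^\varepsilon$ be the MSE gain for these labels. There is $c>0$ such that for large $n$, with probability at least $1-e^{-n^c}$,*
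$$\big|G^\varepsilon-\operatorname{tr}A_w(A+\gamma)^{-1}\big|\le n^{-c}\gamma^{-\alpha}.$$
*Neither $c$ nor the threshold on $n$ depends on the encoder.*

*Proof.* Put $\hat A=\frac1n\sum_i\Phi_i\otimes\Phi_i$ and $S=\frac1n\sum_i\varepsilon_i\Phi_i$, where $\Phi_i=\Phi(x_i)$. Then $G^\varepsilon=n\langle S,(\hat A+\gamma)^{-1}S\rangle$. The vectors $\xi_i=n^{-1/2}(A+\gamma)^{-1/2}\Phi_i$ satisfy $\|\xi_i\|^2\le b^2:=C/(n\gamma)$.

We first use the matrix Bernstein inequality [21, Theorem 7.7.1]. If $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le b^2$ and $\sum_i\mathbb EY_i^2\preceq\Gamma$, then for $t\ge\|\Gamma\|^{1/2}+b^2/3$,
$$\Pr\Big(\big\|\textstyle\sum_iY_i\big\|\ge t\Big)\le8\frac{\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{t^2/2}{\|\Gamma\|+b^2t/3}\Big).$$
The inequality passes to $\mathcal H$ by finite rank projections. Apply it to $Y_i=\xi_i\otimes\xi_i-\mathbb E\,\xi_i\otimes\xi_i$ with $\Gamma=b^2A(A+\gamma)^{-1}$. Here $\|\Gamma\|\le b^2$. Also $\operatorname{tr}\Gamma/\|\Gamma\|\le C/\gamma$, since $\|A\|\ge\|\mathbb E\Phi\|^2\ge B^2/6$. For small $c_1>0$ we obtain, except with probability $e^{-n^{c_1}}$,
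$$(1-n^{-c_1})(A+\gamma)\preceq\hat A+\gamma\preceq(1+n^{-c_1})(A+\gamma).$$
On this event $G^\varepsilon=(1+O(n^{-c_1}))Z^2$, where $Z=\|\sum_i\varepsilon_i\xi_i\|$. By Lemmas A.4 and A.1(b),
$$\mathbb EZ^2=\operatorname{tr}A_w(A+\gamma)^{-1}\le C\gamma^{-\alpha}.$$

Next we use Talagrand's inequality [20]. Consider a sum of independent centered vectors of norm at most $b'$, whose variance in every unit direction is at most $s^2$. Its norm $Z$ satisfies, with probability at least $1-Ce^{-t}$,
$$|Z-\mathbb EZ|\le C\big(\sqrt{(s^2+b'\,\mathbb EZ)\,t}+b't\big).$$
In our case $s$ and $b'$ are bounded, so the deviation is at most $C(\gamma^{-\alpha/4}\sqrt t+t)$. In particular, $\operatorname{Var}Z\le C\gamma^{-\alpha/2}$. Taking $t$ to be a small power of $n$ proves the lemma. ∎

*Proof of Theorem 3.3.* We claim that
$$\sup_{\phi\in\mathcal F_n}\Big|G(\phi)-\mathcal N\big(\mu_\phi/(J\gamma)\big)\Big|=o_P(\gamma^{-\alpha}).\tag{6}$$

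Consider the MSE loss first. Since $y^2=1$ and $\mathbb E[y\Phi]=0$, Lemmas A.4 and A.5 and a union bound prove (6) on the net of Definition 3.2. An optimal readout satisfies $\|a\|^2\le1/\gamma\le n$, and $h$ is Lipschitz. Replacing an encoder by its net point therefore changes $G$ by at most
$$\frac C{nJ}\sum_{i,j}(1+|p_{ij}|)=O_P(1).$$
By (4), it changes the second term of (6) by $O(1/n)$. This proves (6).

For cross-entropy, $\ell(y,f)=2\log2-2yf+2\log\cosh f$. Since $2\log\cosh f\le f^2$, its gain is at least the MSE gain $G_0$. Put $\|a\|_*^2=\langle a,(\hat A+\gamma)a\rangle$ and consider the ball $\|a\|_*\le3\sqrt{G_0/n}$. On this ball, uniformly over $\mathcal F_n$,
$$|f|\le C\|a\|=O_P\big((n\gamma^{1+\alpha})^{-1/2}\big)=o_P(1).$$
Consequently, on the same ball,
$$L(\phi,0)-L(\phi,a)\le2\sqrt{G_0/n}\,\|a\|_*-(1-o_P(1))\|a\|_*^2.$$
If $G_0=0$, both gains vanish. Otherwise the right side is negative on the boundary of the ball. By concavity the optimal readout lies inside, and the gain is at most $(1+o_P(1))G_0$. Thus (6) holds for both losses.

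Part (a) follows from (6), applied to a single encoder, and Lemma A.3.

For (b), let $I^*=e^{-(1-\alpha)R^*}$ and let $\mathcal O$ be a weakly open neighborhood of $\{\mu:I(\mu)\ge I^*\}$ in the space of distributions on $Q$. Its complement is compact, and we may assume that it is nonempty. Extracting a convergent sequence and applying Lemma A.3 gives
$$\limsup_{t\to\infty}\ \sup_{\mu\notin\mathcal O}\ t^{-\alpha}\mathcal N(t\mu)=\kappa I'\qquad\text{for some }I'<I^*.$$
Choose a fixed $\phi\in\bigcup_n\mathcal F_n$ with $I(\mu_\phi)>I'$. By (6), with probability tending to one, its gain exceeds by $c\gamma^{-\alpha}$ the gain of every encoder in $\mathcal F_n$ whose code distribution lies outside $\mathcal O$. Hence $\mu_{\hat\phi}\in\mathcal O$ with probability tending to one. ∎

### A.3 Proofs for invertible encoders

Constants may now depend on a compact set of parameters. Let $K_\theta=[\langle\Phi_i,\Phi_{i'}\rangle]$ be the Gram matrix of the training images.

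**Lemma A.6.** *Every partial derivative $\partial K_\theta$ of order one or two satisfies $-CK_\theta\preceq\partial K_\theta\preceq CK_\theta$. For any labels, the MSE gain satisfies $|\nabla G|+\|\nabla^2G\|\le CG$. When $K_\theta$ is invertible, $|\nabla\Omega|\le C\Omega$.*

*Proof.* Fix $\theta_0$ and $z\in\mathbb R^n$. Put $\nu=\frac1J\sum_{i,j}z_i\delta_{\phi_{\theta_0}(p_{ij})}$ and $\Xi_\theta=\phi_\theta\circ\phi_{\theta_0}^{-1}$. Then
$$z^TK_\theta z=\iint k(\Xi_\theta u,\Xi_\theta u')\,d\nu(u)\,d\nu(u').$$
The $\theta$-derivatives of $\Xi_\theta$ at $\theta_0$ are smooth vector fields. Multiply them by $\chi\circ\phi_{\theta_0}^{-1}$, where $\chi$ is a fixed cutoff equal to one on the support of $P$. They then extend to $\mathbb R^m$, with derivatives of each order bounded locally uniformly in $\theta_0$. For each such field $\xi$, the difference $\xi(u)-\xi(u')$ is a smooth matrix function of $(u,u')$ applied to $\zeta=u-u'$.

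Differentiating (3) once or twice therefore gives a finite sum of kernels $b(u,u')F(\zeta)$. Here $b$ is smooth, and $F$ is one of
$$1,\qquad\zeta_i\zeta_j|\zeta|,\qquad\zeta_i\zeta_j\zeta_k\zeta_l/|\zeta|.$$
The last two are homogeneous of degree three and smooth away from zero. After multiplication by a cutoff equal to one on $Q-Q$, each $F$ thus has Fourier transform $O((1+|\omega|)^{-m-3})$, as a dyadic decomposition shows.

Expand $b$ on $Q\times Q$ as $\sum b_{ll'}e^{i(l^Tu+l'^Tu')}$, with rapidly decreasing coefficients. Since $\|e^{il^Tu}\nu\|_-\le(1+|l|)^{(m+3)/2}\|\nu\|_-$, the Cauchy–Schwarz inequality gives
$$\Big|\iint bF\,d\nu\,d\nu\Big|\le C\|\nu\|_-^2.$$
By Lemma A.2 this is at most $Cz^TK_{\theta_0}z$, which proves the first claim.

Now put $\lambda=n\gamma$ and $z=(K+\lambda)^{-1}y$. We have $G=|y|^2-\lambda y^Tz$ and $\lambda z^TKz\le G$. Its derivatives are
$$\partial G=\lambda z^T(\partial K)z,\qquad\partial\partial'G=\lambda z^T(\partial\partial'K)z-2\lambda z^T(\partial K)(K+\lambda)^{-1}(\partial'K)z.$$
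Each derivative of $K$ has the form $K^{1/2}EK^{1/2}$ with $\|E\|\le C$, so both expressions are at most $CG$ in absolute value. Finally, $\Omega=y^TK^{-1}y$ and $\partial\Omega=-y^TK^{-1}(\partial K)K^{-1}y$, which gives the last claim. ∎

*Proof of Theorem 4.2.* The least squares residual is bounded and satisfies $\mathbb E[\varepsilon\Phi]=0$. Put $w=\mathbb E[\varepsilon^2\mid x]$ and fix $\theta$. We use the identity
$$\log\det(1+tT)=\int_0^t\operatorname{tr}\psi(rT)\,\frac{dr}r.$$
For small $|s|$, Lemmas A.3 and A.4 with weight $1+sw$ give
$$(J\gamma)^\alpha\log\det\Big(1+\frac{A+sA_w}\gamma\Big)\to\frac\kappa\alpha\int(1+sV)^\alpha P^\alpha|\det\nabla_p\phi_\theta|^{1-\alpha}.$$
The left side is concave in $s$ and the limit is differentiable, so the derivatives at zero converge. The derivative on the left is $(J\gamma)^\alpha\operatorname{tr}A_w(A+\gamma)^{-1}$. By Lemma A.5,
$$(J\gamma)^\alpha G^\varepsilon(\theta)\to\kappa\int VP^\alpha|\det\nabla_p\phi_\theta|^{1-\alpha}$$
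in probability. Lemma A.6 makes the convergence uniform on compact sets.

It remains to remove the signal. Cut off $g\circ\phi_\theta^{-1}$ as in Lemma A.6, obtaining a smooth compactly supported function $\tilde g$. By Lemma A.2, for every signed measure $\nu$ on $Q$,
$$\Big|\int\tilde g\,d\nu\Big|\le C\|\nu\|_-\le C\Big\|\int h\,d\nu\Big\|.$$
The Riesz representation theorem gives a readout $a_g$ with $\|a_g\|\le C$ and $\langle a_g,h(u)\rangle=\tilde g(u)$ on $Q$. Thus
$$L(\theta,a_g+a)=\frac1n\sum_i(\varepsilon_i-\langle a,\Phi_i\rangle)^2+\gamma\|a_g+a\|^2.$$
For $0<\delta<1/2$, we have $\big|\|a_g+a\|^2-\|a\|^2\big|\le\delta\|a\|^2+C/\delta$. Multiplying $\gamma$ by $1\pm\delta$ changes $G^\varepsilon$ by a factor $1+O(\delta)$. Hence
$$\sum_i\varepsilon_i^2-n\min_aL=(1+O(\delta))G^\varepsilon+O(n\gamma/\delta).$$
By the choice of $\beta$, $n\gamma=o(\gamma^{-\alpha})$. Let $n\to\infty$ and then $\delta\to0$. ∎

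*Proof of Theorem 4.3.* Fix $\theta$. The codes $u_i$ are i.i.d. with a bounded density $\rho$. Put $H=n^{3/m}K_\theta$, which is almost surely invertible by Lemma A.2. For $t>0$,
$$\operatorname{tr}\psi(tH)=\mathcal N\Big(tn^{3/m}\sum_i\delta_{u_i}\Big).$$
By (4), adding or removing one point changes this quantity by at most one. It therefore concentrates within $O_P(\sqrt n)$ of its mean. Replacing the sample by a Poisson process of intensity $n\rho$ changes the mean by $O(\sqrt n)$. Replacing $\rho$ by $\rho'$ changes the Poisson mean by at most $n\|\rho-\rho'\|_1$.

Let $\Pi_N$ be the counting measure of a Poisson process of intensity $N$ on $Q$, and put $g_\tau(N)=\mathbb E\,\mathcal N(\tau N^{3/m}\Pi_N)$. For $N'\to\infty$, tile $Q$ by cubes of volume $N/N'$, leaving a set of volume $o(1)$. Subadditivity and Lemma A.1(a) give
$$\limsup_{N'\to\infty}\frac{g_\tau(N')}{N'}\le\frac{g_\tau(N)+m+1}N.$$
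Hence $g_\tau(N)/N$ has a limit $\Psi(\tau)\in[0,1]$. The function $\Psi$ is concave, so it is continuous on $(0,\infty)$. By Lemma A.1(b), $\Psi(\tau)\le C\tau^\alpha$.

Suppose that $\rho$ is a positive constant on a cube of side $r$. By Lemma A.1(a), that cube contributes $g_\tau(N)+O(1)$, with $N=n\rho r^m$ and $\tau=t\rho^{-3/m}$. Lemma A.1(c), followed by approximation in $L^1$, gives for every density
$$\frac1n\operatorname{tr}\psi(tH)\to\int\rho\,\Psi(t\rho^{-3/m})\quad\text{in probability.}$$
With $\Lambda(\tau)=\tau(1-\Psi(\tau))$, this is equivalent to
$$\frac1n\operatorname{tr}(H+1/t)^{-1}\to\int\rho^{1+3/m}\Lambda(t\rho^{-3/m}).\tag{7}$$
The case $\rho=1$ shows that $\Lambda$ is nondecreasing. Its limit $\kappa'$ at infinity is positive because $\Psi(\tau)<1$ for small $\tau$.

We now let $t\to\infty$. Since $\rho$ is bounded, $\Pr(n^{1/m}\delta_i<s)\le Cs^m$ for $s\le1$. As $m>15/4$, Lemma A.2 gives
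$$\mathbb E\operatorname{tr}H^{-5/4}\le C\sum_i\mathbb E(n^{1/m}\delta_i)^{-15/4}\le Cn.$$
This bounds the expectation of the left side of (7) uniformly in $t$, so $\kappa'<\infty$. Moreover,
$$0\le\operatorname{tr}H^{-1}-\operatorname{tr}(H+1/t)^{-1}\le t^{-1/4}\operatorname{tr}H^{-5/4}.$$
Therefore $\frac1n\operatorname{tr}H^{-1}\to\kappa'\int\rho^{1+3/m}$ in probability.

Given the codes, $y^TH^{-1}y$ has mean $\operatorname{tr}H^{-1}$ and variance at most
$$2\operatorname{tr}H^{-2}\le2(\operatorname{tr}H^{-5/4})^{8/5}=o_P(n^2).$$
Since $\Omega=n^{3/m}y^TH^{-1}y$, the theorem holds for fixed $\theta$. Uniformity follows from $|\nabla\log\Omega|\le C$. ∎

*Proof of Theorem 4.4.* We work in a compact neighborhood of $\vartheta([0,T])$, up to the first time that $\theta$ leaves it. By Theorem 3.3(a), $t_nG/n\to I$ pointwise in probability. By Lemma A.6 its first two derivatives are bounded with probability tending to one. Pointwise convergence and a bound on second derivatives imply
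$$\sup_\theta\big|t_n\nabla G/n-\nabla I\big|=o_P(1).\tag{8}$$

Let $a^*(\theta)$ be the optimal readout and put $\eta^2=\gamma^{-1-\alpha}/n$. The excess loss is
$$\mathcal E=L(\theta,a)-L(\theta,a^*)=\langle a-a^*,(\hat A+\gamma)(a-a^*)\rangle.$$
With probability tending to one, $(G+|\nabla G|)/n\le C\gamma\eta^2$. The loss decreases along the flow and starts at $L(\theta_0,0)=1$, so $\mathcal E\le G/n$. Also $\gamma\|a^*\|^2\le G/n$. It follows that $\|a\|,\|a^*\|\le C\eta$.

The map $h:Q\to\mathcal H$ has derivative $v\mathbf 1_{v^Tu>b}$, which is bounded and Hölder continuous with exponent $1/2$. Thus $\|\partial_\theta\hat A\|\le C$. With $S=\frac1n\sum_iy_i\Phi_i$, the derivative $\partial_\theta S$ is an average of bounded centered vectors. The bounded differences inequality on a net of mesh $1/n$ gives
$$\sup_\theta\|\partial_\theta S\|=O_P\big(\sqrt{\log n/n}\big)=o_P(\eta).$$
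We have $\partial_\theta L=-2\langle a,\partial_\theta S\rangle+\langle a,(\partial_\theta\hat A)a\rangle$. By the envelope theorem, $\nabla_\theta\mathcal E$ is the difference of these gradients at $a$ and at $a^*$. Therefore
$$|\nabla_\theta\mathcal E|\le C\eta\|a-a^*\|\le C\eta\sqrt{\mathcal E/\gamma}.$$

Along the flow, $\dot\theta=\nabla G/n-\nabla_\theta\mathcal E$ and $\|\nabla_aL\|^2\ge4\gamma\mathcal E$. Hence
$$\dot{\mathcal E}=-\|\nabla_aL\|^2-|\nabla_\theta\mathcal E|^2+\nabla_\theta\mathcal E\cdot\nabla G/n\le-4\gamma\mathcal E+C\gamma^2\eta^4.$$
This gives $\sqrt{\mathcal E/\gamma}\le C(\eta e^{-2\gamma t}+\eta^2)$. Since $t_n\le C/(\gamma\eta^2)$,
$$\int_0^{Tt_n}|\nabla_\theta\mathcal E|\,dt\le\frac{C\eta}\gamma=C(n\gamma^{3+\alpha})^{-1/2}\to0.$$
Together with (8), this shows that $\theta(\tau t_n)$ satisfies the integral equation for $\vartheta$ up to a uniform error $o_P(1)$. Grönwall's inequality proves the claim up to the exit time. It also shows that, with probability tending to one, no exit occurs before time $Tt_n$. ∎

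### A.4 Proofs of whitening and independence

*Proof of Theorem 5.1.* By (2),
$$I(W)=|\det W|^{1-\alpha}\int P(p)^\alpha\prod_k\sigma'(w_k^Tp)^{1-\alpha}\,dp.$$
Thus $I(W)\to0$ as $\det W\to0$. If $\|W\|\to\infty$, the code concentrates near the boundary of $Q$. Hölder's inequality gives $I(\mu)\le\operatorname{vol}(D)^{1-\alpha}+\mu(Q\setminus D)^\alpha$ for any $D\subset Q$, and taking $D$ to be a thin boundary layer shows that $I(W)\to0$ in this case too. The flow increases $I$, so it remains in a compact set of invertible matrices. It therefore exists for all time, and its limit set is connected and consists of critical points.

Let $W$ be a critical point and put $\Lambda=(W\Sigma W^T)^{-1}$. The response $t=Wp$ has density proportional to $F(t^T\Lambda t)$ and covariance $\Lambda^{-1}$. Let $\tilde{\mathbb E}$ denote expectation under the density proportional to
$$F(t^T\Lambda t)^\alpha\prod_k\sigma'(t_k)^{1-\alpha}.$$
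Differentiate $I((\mathrm{Id}+E)W)$ at $E=0$. Since $\sigma''(t)/\sigma'(t)=-\tanh(t/2)$, we obtain
$$\tilde{\mathbb E}[t_j\tanh(t_k/2)]=\delta_{jk}.\tag{9}$$

Fix $k$ and put $b_k=\sum_{j\ne k}\Lambda_{kj}t_j$. Write $t^T\Lambda t=q+2t_kb_k$, where $q$ is even in $t_k$. By (9), $\tilde{\mathbb E}[b_k\tanh(t_k/2)]=0$. After symmetrization under $t_k\mapsto-t_k$, the integrand is a positive function times
$$b_k\tanh(t_k/2)\big[F(q+2t_kb_k)^\alpha-F(q-2t_kb_k)^\alpha\big].$$
This is nonpositive because $F$ is nonincreasing, so it vanishes almost everywhere. If the linear form $b_k$ were nonzero, the density of $Wp$ would be invariant under the reflection. Then $\Lambda$ would commute with the reflection, which forces $b_k=0$. Hence $\Lambda$ is diagonal.

The function $\varphi(t)=t\tanh(t/2)$ is strictly increasing in $|t|$, and (9) gives $\tilde{\mathbb E}[\varphi(t_j)-\varphi(t_k)]=0$. Suppose that $\Lambda_{jj}<\Lambda_{kk}$. After symmetrization under the exchange of $t_j$ and $t_k$, the integrand is nonnegative, so it vanishes almost everywhere. The density of $Wp$ is then invariant under the exchange, contradicting $\Lambda_{jj}\ne\Lambda_{kk}$. Thus $W\Sigma W^T=r^2\,\mathrm{Id}$.

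On matrices of this form, $I$ is a nonconstant real analytic function of $r$ alone, so its critical values of $r$ are isolated. Since the limit set is connected, it contains a single value of $r$. Finally, $W\Sigma W^T=r^2\,\mathrm{Id}$ implies $W^TW=r^2\Sigma^{-1}$, which gives the energy profile. ∎

*Proof of Theorem 5.2.* Take $w_k$ to be the normalized rows of $M^{-1}$, and let $P_k$ be the density of $w_k^Tp$. Approximate $P_k$ in $L^1$ by a probability density $q_k$ that is a finite step function, and let $g_k$ be the distribution function of $q_k$. This encoder lies in $\mathcal F_n$ for large $n$, and a change of variables gives
$$I(\mu_\phi)=\prod_k\int P_k^\alpha q_k^{1-\alpha}.$$
The product tends to one as the approximations improve, so $R^*=0$. By Theorem 3.3(b), the trained code converges to the uniform distribution in probability.

The rows of $\hat W$ are unit vectors. By compactness, it is enough to consider a deterministic sequence of encoders whose code distributions converge to uniform and whose filter matrices $W_n$ converge to some $W$. Fix thresholds $t_k$ and put $\pi_k=\Pr(w_k^Tp\le t_k)$. By monotonicity, one of the events
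$$\{g_{n,k}(w_{n,k}^Tp)\le\pi_k\},\qquad\{w_{n,k}^Tp\le t_k\}$$
contains the other. Both have probability tending to $\pi_k$, the first by convergence of the code and the second because $w_k^Tp$ has no atoms. Their symmetric difference therefore has probability tending to zero. Intersecting over $k$ gives
$$\Pr(w_k^Tp\le t_k\text{ for all }k)=\prod_k\pi_k.$$
Thus $Wp=WMs$ has independent, nondegenerate coordinates.

After the coordinates of $s$ and of $Wp$ are scaled to unit variance, the matrix relating them is orthogonal. Comon's theorem [11, Theorem 11] states that if an orthogonal matrix preserves the independence of nondegenerate independent variables, at most one of which is Gaussian, then it is a signed permutation. Hence $WM$ is an invertible scaled permutation matrix. ∎

*Proof of Theorem 5.3.* Approximate $P$ within $\delta$ in $L^1$ by a probability density that is constant on finitely many disjoint closed cubes $D_i$ and zero elsewhere. Let $\pi_i$ be the mass of $D_i$, and cut $Q$ into slabs of volumes $\pi_i$. Let $\ell_i$ map $D_i$ affinely onto the $i$th slab, by dropping the last $d-m$ coordinates and rescaling and translating the rest. Define, coordinatewise,
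$$\phi(p)=\operatorname{clip}_Q\sum_i\big(\ell_i(p)-N\operatorname{dist}_1(p,D_i)\big)_+ .$$
The $\ell^1$ distance to a cube is a sum of ReLUs, so $\phi$ is a network with two hidden layers. Additional layers can implement the identity, and hence $\phi\in\mathcal F_n$ for large $n$.

For large $N$, the map $\phi$ equals $\ell_i$ on each $D_i$, so it sends the approximating density to the uniform distribution. Therefore $\|\rho-1\|_1\le\delta$, where $\rho$ is the density of the absolutely continuous part of $\mu_\phi$. It follows that
$$I(\mu_\phi)\ge\int\min(\rho,1)\ge1-\delta.$$
Since $\delta$ was arbitrary, $R^*=0$, and Theorem 3.3(b) completes the proof. ∎
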